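\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers,sort,square]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newcommand{\F}{\mathcal F}
\newcommand{\PP}{\mathcal P}
\newcommand{\step}[1]{\par\smallskip\noindent\underline{\it #1:}\ }

\title{Posterior consistency and contraction rates\\ under misspecified independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A marginal density is often estimated from a time series with a posterior that treats the observations as independent. Guha and Roy asked whether this posterior is consistent when a $\chi^2$ version of the mutual information between past and future observations decays geometrically. We prove that no decay is needed. Schwartz's consistency theorem holds, with its usual conditions on the prior, for every stationary ergodic process in which one observation has finite mutual information with its past. For $\rho$-mixing Markov chains of finite order this condition is also necessary. We then determine rates. If the R\'enyi information of order $1+s$, $0<s\le1$, is $O(k^{-b})$ at lag $k$, the contraction theorem of Ghosal, Ghosh and van der Vaart holds at all rates slower than $n^{-\min(s,b)/2}$, up to logarithmic factors in boundary cases. This exponent cannot be improved. The proofs compare the unordered sample with an independent one.
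\end{abstract}

\section{Introduction}

Bayesian nonparametric methods, such as Dirichlet process mixtures, are standard tools for estimating a density or a mixing distribution. Given a prior $\Pi$ on a set $\PP$ of densities and observations $X_{1:n}=(X_1,\dots,X_n)$, one computes
\begin{equation}\label{post}
\Pi(A\mid X_{1:n})=\frac{\int_A\prod_{i=1}^np(X_i)\,d\Pi(p)}{\int_{\PP}\prod_{i=1}^np(X_i)\,d\Pi(p)} .
\end{equation}
Two theorems justify this for independent data. Schwartz \cite{schwartz} proved weak consistency whenever the true density is in the Kullback--Leibler (KL) support of $\Pi$. Ghosal, Ghosh and van der Vaart \cite{ggv} obtained rates from prior mass and testing conditions. Most results for specific priors are proved by checking these conditions; see \cite{ggr,gv01,book}.

Formula \eqref{post} is also used when the observations are dependent and only their marginal density is of interest. Guha and Roy \cite{gr} studied this situation for the predictive recursion of Newton and Zhang \cite{nz}. They proved consistency of the recursion when the expected $\chi^2$ divergence between the conditional and marginal densities decays geometrically in the lag. They closed by asking whether the posterior is consistent under a similar condition, and which nonparametric rates remain feasible under dependence.

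The existing theory does not settle this. The rates of \cite{gv07} assume a correct model for the dependence, and the misspecification theory of \cite{kv} assumes independent data. Shalizi \cite{shalizi} allows both dependence and misspecification, but requires uniform convergence of the log likelihood on sieves; see \cite{mildner} for corrections and extensions, and \cite{miller} for related results. Schwartz's theorem requires no uniformity, and applies to priors of arbitrarily large support. Outside the Bayesian setting, Lecestre \cite{lecestre} transfers risk bounds to dependent data through the KL divergence between the joint law and the product of its marginals. That divergence grows linearly in $n$, so the data are split into widely spaced subsamples, at the cost of a logarithmic factor even under geometric decay.

The main result of this paper is that Schwartz's theorem holds for every stationary ergodic process in which the mutual information between one observation and its past is finite. The process need not be mixing. Conversely, fast mixing does not help when this information is infinite. We also find the exact exponent up to which the contraction rates for independent data remain valid.

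We use the fact that \eqref{post} depends only on the unordered sample. The closest earlier comparisons of unordered and independent samples that we know of are the following two. De Bernardini, Gallesco and Popov \cite{dgp} bound the total variation distance for Markov chains on compact spaces with H\"older transition densities that are uniformly close to one. Han and Niles-Weed \cite{hn} bound the $\chi^2$ divergence for independent observations with different distributions. Here the divergence may be unbounded, and the task is to control its growth without smoothness or fast mixing.

Section 2 recalls the independent case. Section 3 gives the consistency and rate theorems, with examples. Section 4 shows that their conditions are sharp. The longer proofs are in the Appendix.

\section{Preliminaries and the independent case}

Let $\{X_i\}_{i\in\mathbb Z}$ take values in a Polish space $\chi$. All $X_i$ have the same law $M$, with density $m$ relative to a $\sigma$-finite measure $\nu$. Put $\F_i=\sigma(X_j:j\le i)$. A nonstationary sequence $X_1,X_2,\dots$ is covered by prefixing it with independent draws from $M$. We write $P$ and $E$ for probability and expectation under the process, and $E_0$ for expectation under the product measure $M^n$. The elements of $\PP$ are $\nu$-densities, with $(p,x)\mapsto p(x)$ measurable. Let $H^2(p,m)=\int(\sqrt p-\sqrt m)^2d\nu$ and
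\[
D_n(A)=\int_A\prod_{i=1}^n\frac pm(X_i)\,d\Pi(p),\qquad\text{so that}\qquad \Pi(A\mid X_{1:n})=\frac{D_n(A)}{D_n(\PP)} .
\]

The conditions for consistency in the independent case are as follows. A test is a measurable function from $\chi^n$ to $[0,1]$.
\begin{itemize}
\item[A1] $\Pi\{p:\int\log(m/p)\,dM<\epsilon\}>0$ for every $\epsilon>0$.
\item[A2] For the set $A\subset\PP$, there are $c>0$ and tests $\phi_n$ such that $E_0\phi_n\le e^{-cn}$ and $E_0[(1-\phi_n)D_n(A)]\le e^{-cn}$ for large $n$.
\end{itemize}
The usual entropy and sieve conditions give A2 when $A$ is the complement of a Hellinger ball around $m$ \cite[Chapter 6]{book}. For a rate $\epsilon_n$ with $n\epsilon_n^2\to\infty$ and sets $A_n\subset\PP$, one assumes the following for some $c_1>0$ and large $n$.
\begin{itemize}
\item[B1] $\Pi(B_n)\ge e^{-c_1n\epsilon_n^2}$, where $B_n=\{p:\int\log(m/p)\,dM\le\epsilon_n^2,\ \int\log^2(m/p)\,dM\le\epsilon_n^2\}$.
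\item[B2] There are tests with $E_0\phi_n\le e^{-n\epsilon_n^2}$ and $E_0[(1-\phi_n)D_n(A_n)]\le2e^{-(c_1+4)n\epsilon_n^2}$.
\end{itemize}
The hypotheses of \cite[Theorem 2.1]{ggv} imply B1 and B2 with $A_n=\{p:H(p,m)>C\epsilon_n\}$ for a large constant $C$. All four conditions involve only $\Pi$ and $m$. By averaging over permutations, we may and do take the tests to be symmetric.

The classical proofs apply Markov's inequality under $M^n$. To see what happens under dependence, let $g_i$ be the conditional density of $X_i$ given $\F_{i-1}$, relative to $M$, when it exists. We fix a finite, jointly measurable version $g_i(x)=g_i(X_{<i};x)$ that integrates to one for every past. For a stationary process we use the same function for all $i$. In that case let $I_r$ be the mutual information between $X_{r+1}$ and $X_{1:r}$, and let $I$ be that between $X_1$ and $\F_0$. Then $I=\sup_rI_r$; see \cite{pinsker}. If $I<\infty$, the densities $g_i$ exist and
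\[
I=E\log g_1(X_1),\qquad E\log^+g_1(X_1)\le I+e^{-1}.
\]
The likelihood ratio $\prod_{i\le n}g_i(X_i)$ equals $e^{nI+o(n)}$. A direct change of measure from $M^n$ to $P$ therefore loses this factor, which overwhelms the bounds in A2 as soon as $c<I$.

We show that the loss is much smaller for symmetric functions. The contributions are the following.
\begin{enumerate}
\item If the process is ergodic and $I<\infty$, the loss is $e^{o(n)}$ almost surely, and A1 and A2 give consistency (Theorems \ref{transfer}--\ref{missp}).
\item Under polynomial decay of a R\'enyi information, we bound the loss and deduce rates from B1 and B2 (Theorems \ref{entropy} and \ref{rate}).
\item Finiteness of $I$ is necessary for $\rho$-mixing Markov chains, and the exponent in the rate is optimal (Theorems \ref{converse} and \ref{sharp}).
\end{enumerate}

\section{Main results}

The basic tool is a change of measure in which the order of the observations is guessed one step at a time. The device comes from sequential estimates of permanents, as in Rasmussen \cite{rasmussen} and in Radhakrishnan's proof of Br\'egman's theorem \cite{radha}.

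\begin{lemma}\label{order}
Suppose that $g_1,\dots,g_n$ exist. Let $q_i(x)=q_i(X_{<i};x)$ be finite, nonnegative and jointly measurable, with $q_i>0$ wherever $g_i>0$. Put
\[
Z_n=\prod_{i=1}^n\Big\{\frac{g_i(X_i)}{q_i(X_i)}\cdot\frac1{n-i+1}\sum_{j=i}^nq_i(X_j)\Big\}.
\]
Then $E[G(X_{1:n})/Z_n]\le E_0G$ for every symmetric measurable $G\ge0$.
\end{lemma}

\begin{proof}
Condition on $\F_0$. The density of $X_{1:n}$ relative to $M^n$ is $\prod_ig_i(x_{<i};x_i)$. Hence the conditional expectation of $G/Z_n$ is at most $n!\int G\,Q\,dM^n$, where, with $0/0=0$,
\[
Q(x_1,\dots,x_n)=\prod_{i=1}^n\frac{q_i(x_{<i};x_i)}{\sum_{j\ge i}q_i(x_{<i};x_j)} .
\]
Since $G$ and $M^n$ are symmetric, this bound equals $\int G(x)\sum_\sigma Q(x_{\sigma(1)},\dots,x_{\sigma(n)})\,dM^n(x)$, with the sum over all permutations. Fix $x$ and draw the indices $1,\dots,n$ without replacement. At step $i$, give each remaining index $j$ the weight $q_i(x_{\sigma(1)},\dots,x_{\sigma(i-1)};x_j)$, and stop if all weights vanish. Then $Q(x_{\sigma(1)},\dots,x_{\sigma(n)})$ is the probability of drawing $\sigma$. The sum over $\sigma$ is therefore at most one.
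\end{proof}

\begin{thm}\label{transfer}
Let $\{X_i\}$ be stationary and ergodic with $I<\infty$. Let $G_n\ge0$ be symmetric measurable functions on $\chi^n$ with $E_0G_n\le a_n$, where $0<a_n<\infty$. Then, with probability one,
\[
\limsup_{n\to\infty}\frac1n\log\frac{G_n(X_{1:n})}{a_n}\le0 .
\]
\end{thm}

\begin{proof}
Fix an integer $K\ge1$ and apply Lemma \ref{order} with $q_i=\min(g_i,K)$. By Markov's inequality and the Borel--Cantelli lemma, almost surely $G_n\le n^2a_nZ_n$ for large $n$. We have
\begin{equation}\label{split}
\log Z_n=\sum_{i=1}^n\log^+\frac{g_i(X_i)}K+\sum_{i=1}^n\log V_{i,n-i+1},\qquad V_{i,l}=\frac1l\sum_{j=i}^{i+l-1}q_i(X_j)\le K .
\end{equation}

\step{Behavior of $V_{1,l}$}
The function $q_1$ is $\F_0$-measurable. So $q_1(X_j)-\int q_1g_j\,dM$, $j\ge1$, are bounded martingale differences, and their averages tend to zero almost surely. With $\bar g_l=l^{-1}\sum_{j=1}^lg_j$, this gives
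\[
V_{1,l}=\int q_1\bar g_l\,dM+o(1)\le1+K\int|\bar g_l-1|\,dM+o(1).
\]
For $M$-almost every $x$, the sequence $g_j(x)$ is stationary and ergodic with mean one, so $\bar g_l(x)\to1$ almost surely. By Fubini's theorem and Scheff\'e's lemma, $\int|\bar g_l-1|\,dM\to0$ almost surely. Thus $\limsup_lV_{1,l}\le1$ almost surely.

\step{The second sum in \eqref{split}}
We argue as in Breiman \cite{breiman}. The variables $U_{i,L}=\sup_{l\ge L}\log^+V_{i,l}$ are stationary and ergodic in $i$. They are bounded by $\log K$ and decrease to zero as $L\to\infty$. The second sum is at most $\sum_{i\le n}U_{i,L}+L\log K$. After division by $n$, its upper limit is at most $EU_{1,L}$ for every $L$, hence at most zero.

\step{Combining the parts}
The ergodic theorem, applied to the first sum, now gives
\[
\limsup_nn^{-1}\log(G_n/a_n)\le E\log^+\{g_1(X_1)/K\}\quad\text{almost surely.}
\]
The right side tends to zero as $K\to\infty$, because $E\log^+g_1(X_1)<\infty$.
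\end{proof}

In particular, symmetric events that are exponentially unlikely under independence occur only finitely often under $P$. For the posterior we obtain the following.

\begin{thm}\label{cons}
Let $\{X_i\}$ be stationary and ergodic with $I<\infty$, and let $\Pi$ satisfy {\rm A1}. Then the posterior \eqref{post} is almost surely well defined, and:
\begin{itemize}
\item[(a)] For each measurable $\varphi:\chi\to[0,1]$ and $\epsilon>0$, with probability one,
\[
\limsup_n\frac1n\log\Pi\Big(\Big|\int\varphi\,(p-m)\,d\nu\Big|\ge\epsilon\ \Big|\ X_{1:n}\Big)\le-\frac{\epsilon^2}2 .
\]
Hence $\Pi(U\mid X_{1:n})\to1$ almost surely for every weak neighborhood $U$ of $m$.
\item[(b)] If $A$ satisfies {\rm A2}, then $\limsup_nn^{-1}\log\Pi(A\mid X_{1:n})\le-c$ with probability one.
\end{itemize}
\end{thm}

\begin{proof}
We have $E_0D_n(\PP)\le1$, and the law of $X_{1:n}$ is absolutely continuous relative to $M^n$. So $D_n(\PP)<\infty$ almost surely. If $\int\log(m/p)\,dM<\delta$, the ergodic theorem gives $e^{n\delta}\prod_{i\le n}(p/m)(X_i)\to\infty$ almost surely. By A1, Fubini's theorem and Fatou's lemma, almost surely $D_n(\PP)>0$ for all $n$ and $\liminf n^{-1}\log D_n(\PP)\ge0$. It remains to bound the numerators.

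For (a), put $\mu=\int\varphi\,dM$, $A=\{p:\int\varphi p\,d\nu\le\mu-\epsilon\}$ and $G_n=D_n(A)\prod_{i\le n}\{1+\epsilon\varphi(X_i)\}$. Then $E_0G_n\le e^{n(\epsilon\mu-\epsilon^2)}$. Also $\log(1+\epsilon\varphi)\ge\epsilon\varphi-\epsilon^2/2$. Theorem \ref{transfer} and the ergodic theorem give $\limsup n^{-1}\log D_n(A)\le-\epsilon^2/2$. The opposite deviation is handled by replacing $\varphi$ with $1-\varphi$.

For (b), apply Theorem \ref{transfer} to $\phi_n$ and to $(1-\phi_n)D_n(A)$. Almost surely $\phi_n\to0$, and therefore $\limsup n^{-1}\log D_n(A)\le-c$.
\end{proof}

\subsection{Misspecification of the marginal model}

The model may also fail to contain $m$, for instance when the support of a mixing distribution is chosen too small. Suppose that $\tilde m$ is a density, positive $M$-almost everywhere, such that
\begin{equation}\label{proj}
\int\frac p{\tilde m}\,dM\le1\quad\text{for all }p\in\PP .
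\end{equation}
This holds when $\PP$ is convex and $\tilde m$ is the KL projection of $m$ on $\PP$, at finite divergence \cite{kv}.

\begin{thm}\label{missp}
Let $\{X_i\}$ be stationary and ergodic with $I<\infty$. Assume \eqref{proj}, and that $\Pi\{p:\int\log(\tilde m/p)\,dM<\delta\}>0$ for all $\delta>0$. Then for each measurable $\varphi:\chi\to[0,1]$ and $\epsilon>0$, with probability one,
\[
\limsup_n\frac1n\log\Pi\Big(\Big|\int\varphi\Big(\frac p{\tilde m}-1\Big)dM\Big|\ge\epsilon\ \Big|\ X_{1:n}\Big)\le-\frac{\epsilon^2}2 .
\]
\end{thm}

\begin{proof}
Repeat the proof of Theorem \ref{cons}(a) with $p/\tilde m$ in place of $p/m$ and with $A=\{p:\int\varphi\,(p/\tilde m)\,dM\le\mu-\epsilon\}$. The bounds on $E_0D_n(\PP)$ and $E_0G_n$ follow from \eqref{proj}. By \eqref{proj} again, an upward deviation for $\varphi$ implies a downward deviation for $1-\varphi$.
\end{proof}

\subsection{Convergence rate of the posterior}

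In this subsection the process need not be stationary or ergodic. Assume that $X_{i+k}$ has a conditional density $g_{i,k}$ given $\F_i$, relative to $M$, so that $g_i=g_{i-1,1}$. For some $0<s\le1$, $b>0$ and $c_0<\infty$ we assume
\begin{equation}\label{dep}
\sup_i\Big(E\int g_{i,k}^{1+s}\,dM-1\Big)\le c_0k^{-b}\quad\text{for all }k\ge1 .
\end{equation}
Equivalently, the R\'enyi divergence of order $1+s$ between the joint law of $(X_{\le i},X_{i+k})$ and the product of its two marginals is bounded by a multiple of $k^{-b}$. For $s=1$ the left side of \eqref{dep} is the coefficient of Guha and Roy \cite{gr}, so their assumption gives \eqref{dep} with $s=1$ and every $b$. Mutual information corresponds to the limit $s\downarrow0$. Values $b<1$ allow long memory, and values $s<1$ allow conditional densities that are not square integrable.

Let $\Delta_n$ be the KL divergence from $M^n$ of the law of $X_{1:n}$ after a uniformly random permutation. For a symmetric set $S\subset\chi^n$, the data processing inequality gives
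\begin{equation}\label{event}
P(X_{1:n}\in S)\le\frac{\Delta_n+1}{\log\{1/M^n(S)\}} .
\end{equation}

\begin{thm}\label{entropy}
Assume \eqref{dep} and put $\kappa=\min(s,b)$. If $b\ne s$, then
\[
\Delta_n\le C\sum_{l=1}^nl^{-\kappa},
\]
where $C$ depends only on $s$, $b$ and $c_0$. If $b=s$, the bound holds with an extra factor $\log^2(2n)$.
\end{thm}

The proof is in the Appendix. For $b\neq s$ the bound is of order $n^{1-\kappa}$ when $\kappa<1$, and of order $\log n$ when $\kappa=1$.

\begin{thm}\label{rate}
Assume {\rm B1}, {\rm B2} and $n\epsilon_n^2/(\Delta_n+1)\to\infty$. Then $\Pi(A_n\mid X_{1:n})\to0$ in $P$-probability. Under \eqref{dep} with $b\ne s$, the condition on $\epsilon_n$ holds if
\[
n^{\kappa/2}\epsilon_n\to\infty\ \ \text{when }\kappa<1,\qquad\quad n\epsilon_n^2/\log n\to\infty\ \ \text{when }\kappa=1 .
\]
For $b=s$ it suffices that $\epsilon_n/\log n$ satisfies these conditions.
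\end{thm}

\begin{proof}
The statements under \eqref{dep} follow from Theorem \ref{entropy}. Put $t=n\epsilon_n^2$ and $B=\{t/(\Delta_n+1)\}^{1/2}$. Then $B\to\infty$, and we take $n$ so large that $B\ge1$.

\step{The denominator}
Let $\psi(x)=\Pi(B_n)^{-1}\int_{B_n}\log(m/p)(x)\,d\Pi(p)$. By Jensen's inequality,
\[
\int\psi\,dM\le\epsilon_n^2,\qquad\int\psi^2dM\le\epsilon_n^2,\qquad D_n(\PP)\ge\exp\Big\{-c_1t-\sum_{i\le n}\psi(X_i)\Big\}.
\]
Put $\psi_B=\min(\psi,B)$ and $\lambda=1/(2B)$. Since $e^u\le1+u+u^2$ for $u\le1$,
\[
M^n\Big\{\sum_i\psi_B(x_i)\ge2t\Big\}\le e^{-2\lambda t+\lambda t+\lambda^2t}\le e^{-t/(4B)} .
\]
By \eqref{event}, this event has $P$-probability at most $4/B$. Next, $(\psi-B)^+\le\psi^2/B$, so Markov's inequality gives $P\{\sum_i(\psi(X_i)-B)^+\ge t\}\le1/B$. Hence $D_n(\PP)\ge e^{-(c_1+3)t}$ with probability at least $1-5/B$.

\step{The numerator}
By B2, the symmetric event
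\[
\{\phi_n>1/2\}\cup\{(1-\phi_n)D_n(A_n)>e^{-(c_1+7/2)t}\}
\]
has $M^n$-probability at most $4e^{-t/2}$. Its $P$-probability tends to zero by \eqref{event}. Thus $\Pi(A_n\mid X_{1:n})\le2e^{-t/2}$ with probability tending to one.
\end{proof}

Under the dependence condition of \cite{gr}, every rate established through \cite[Theorem 2.1]{ggv} with $n\epsilon_n^2/\log n\to\infty$ is therefore retained, including its logarithmic factors. The same holds for any symmetric estimator whose error exceeds $C\epsilon_n$ with probability at most $e^{-n\epsilon_n^2}$ under independence, by \eqref{event}.

\subsection{Mixtures with dependent parameters or errors}

\noindent{\it Example 1. An ergodic latent sequence.} Let $\{\theta_i\}$ be stationary and ergodic with marginal $F$. Given this sequence, let the $X_i$ be independent with densities $p(\cdot\mid\theta_i)$. Then $\{X_i\}$ is ergodic, and $I$ is at most the mutual information between $X_1$ and $\theta_1$. This is finite for every finite mixture. For the $N(\theta,1)$ kernel it is at most $\frac12\log\{1+\operatorname{Var}(\theta_1)\}$. In these cases, with finite variance in the second, Theorem \ref{cons} applies. The latent sequence may even be deterministic, such as an irrational rotation, in which case $\{X_i\}$ need not be mixing.

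\medskip
\noindent{\it Example 2. Gaussian errors.} Let $X_i=\theta_i+\xi_i$, where the $\theta_i$ are independent draws from $F$, independent of
\begin{equation}\label{linear}
\xi_i=\sum_{j\ge0}a_je_{i-j},\qquad\sum_ja_j^2=1,\quad a_0\ne0,
\end{equation}
and the $e_i$ are independent standard normal variables. Put $v_k=\sum_{j\ge k}a_j^2$. The formulas for the bivariate normal distribution and the data processing inequality give
\begin{equation}\label{gauss}
I\le-\tfrac12\log(1-v_1),\qquad E\int g_{i,k}^2\,dM-1\le\frac{v_k}{1-v_k} .
\end{equation}
The process is ergodic, so Theorem \ref{cons} applies however slowly $v_k$ decays.

Now let $F$ be supported in a compact interval. Take a Dirichlet process prior for $F$ whose base measure has a continuous positive density on that interval. The estimates of \cite{gv01} bound the Hellinger entropy and the negative log prior mass at radius $\epsilon$ by a multiple of $\log^2(1/\epsilon)$. So B1 and B2 hold, with $A_n=\{H(p,m)>C\epsilon_n\}$, whenever $\epsilon_n\to0$ and $\epsilon_n\ge Cn^{-1/2}\log n$. For AR(1) errors, as in the examples of \cite{gr}, the posterior contracts at the rate $n^{-1/2}\log n$. For fractionally integrated errors of order $d\in(0,1/2)$ we have $b=1-2d$. The posterior then contracts at every rate slower than $n^{d-1/2}$, which is the rate of the sample mean.

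\section{Markov processes and sharpness of the conditions}

Say that a process has the {\it Schwartz property} if, for every prior satisfying A1 and every weak neighborhood $U$ of $m$, the posterior is well defined and $\Pi(U\mid X_{1:n})\to1$ almost surely. For a stationary process let $\rho(k)$ be the maximal correlation between $\F_0$ and $\sigma(X_j:j\ge k)$. The process is $\rho$-mixing if $\rho(k)\to0$. Such a process is ergodic. For a Markov chain of finite order, $\rho(k)$ then decays geometrically \cite{bradley}.

\begin{thm}\label{converse}
Let $\{X_i\}$ be stationary with $\sum_k\rho(k)<\infty$, and suppose that $I_r=\infty$ for some $r$. Then there are a prior on countably many densities with $\Pi(\{m\})\ge1/2$, and a weak neighborhood $U$ of $m$, such that almost surely the posterior is well defined for all $n$ and
\[
\liminf_n\Pi(U\mid X_{1:n})=0 .
\]
Consequently, a stationary $\rho$-mixing Markov chain of finite order has the Schwartz property if and only if $I<\infty$.
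\end{thm}

The proof is in the Appendix. As an example, take the stationary random walk on $\mathbb R/\mathbb Z$ with a step density $f\ge1/2$. It satisfies $\rho(k)\le2^{-k}$ for every such $f$. It has the Schwartz property exactly when $\int f\log f<\infty$.

\subsection{Sharpness of the convergence rate}

\begin{thm}\label{sharp}
Let $0<s\le1$ and $b>0$, with $\kappa=\min(s,b)<1$. There are a stationary ergodic process satisfying \eqref{dep} and a prior with the following property. For every $\gamma\in(\kappa/2,1/2)$, conditions {\rm B1} and {\rm B2} hold with $\epsilon_n=n^{-\gamma}$ and $A_n=\{p:H(p,m)>4\epsilon_n\}$, but
\[
\Pi(A_n\mid X_{1:n})\to1\quad\text{in $P$-probability.}
\]
If $\kappa=s$, the process can be taken to be a uniformly ergodic Markov chain.
\end{thm}

The proof is in the Appendix. By Theorems \ref{entropy} and \ref{rate}, these processes have $\Delta_n=n^{1-\kappa+o(1)}$. The order $\log n$ for $s=1<b$ is also attained. Indeed, $X_i=(e_i-e_{i-1})/\sqrt2$ satisfies \eqref{dep} by \eqref{gauss}. Its sum $\sum_{i\le n}X_i$ is $N(0,1)$, whereas under $M^n$ the sum is $N(0,n)$. Hence $\Delta_n\ge(\log n-1)/2$.

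\section{Discussion}

For a posterior that ignores dependence, consistency is governed by the information at lag one, and needs no decay of dependence beyond ergodicity. Rates depend both on how concentrated the conditional densities are and on how long the memory is, through $\min(s,b)$.

Some questions remain. For non-Markov processes with summable $\rho(k)$, there is a gap between the necessary condition, that each $I_r$ is finite, and the sufficient condition, that the $I_r$ are bounded. We have not determined the logarithmic factor at $b=s$. Finally, the results concern concentration only. Credible sets can have incorrect coverage under dependence, as already happens for a normal mean with AR(1) errors.

\appendix
\section{Appendix}

Fix $s\in(0,1]$ and put $\omega(u)=\min(u^2,|u|^{1+s})$. Constants $C$ may change from line to line. The function $\omega$ is even and increasing in $|u|$, and $\omega(u+v)\le4\omega(u)+4\omega(v)$. Comparing orders at $x=1$ and at infinity shows that
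\begin{equation}\label{equiv}
C^{-1}\omega(x-1)\le x^{1+s}-1-(1+s)(x-1)\le C\omega(x-1),\qquad x\ge0 .
\end{equation}
We need two lemmas for Theorem \ref{entropy}. The first uses a decomposition of the kind introduced by McLeish \cite{mcleish}.

\begin{lemma}\label{moment}
Assume \eqref{dep}. Let $J$ be a set of $l$ consecutive integers and $u=l^{-1}\sum_{j\in J}(g_j-1)$. Then $E\int\omega(u)\,dM\le Cl^{-\kappa}$ if $b\ne s$. If $b=s$, the bound holds with an extra factor $\log^2(2l)$.
\end{lemma}

\begin{proof}
Norms refer to $P\otimes M$. Put $h_{j,k}=g_{j-k,k}-1=E[g_j-1\mid\F_{j-k}]$. Let $k$ run over the powers of two, including one, and let $k^*$ be the smallest of these with $k^*\ge l$. Then
\begin{equation}\label{dyadic}
g_j-1=\sum_{k<k^*}\big(h_{j,k}-E[h_{j,k}\mid\F_{j-2k}]\big)+h_{j,k^*} .
\end{equation}
Split each $h_{j,k}$ into its parts on $\{|h_{j,k}|\le1\}$ and on $\{|h_{j,k}|>1\}$. Substituting in \eqref{dyadic} splits $u$ as $u'+u''$. We estimate $u'$ with exponent $\alpha=2$ and $u''$ with $\alpha=1+s$. By \eqref{dep} and \eqref{equiv}, the corresponding part $z_{j,k}$ satisfies $\|z_{j,k}\|_\alpha^\alpha\le Ck^{-b}$ in both cases.

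For $k<k^*$, divide $J$ into residue classes modulo $k$. Each has at most $2l/k$ elements. Along a class, $z_{j,k}-E[z_{j,k}\mid\F_{j-2k}]$ is a martingale difference sequence. Martingale differences satisfy $\|\sum d_j\|_\alpha^\alpha\le2\sum\|d_j\|_\alpha^\alpha$ for $1\le\alpha\le2$ \cite{vbe}. So the sum over $J$ at level $k$ has norm at most
\[
Ck\,(lk^{-1-b})^{1/\alpha}=Cl^{1/\alpha}k^{(\alpha-1-b)/\alpha}.
\]
By the triangle inequality, $\sum_{j\in J}z_{j,k^*}$ satisfies the same bound with $k=k^*$. Thus $\|u'\|_2^2$ and $\|u''\|_{1+s}^{1+s}$ are bounded, with the respective $\alpha$, by
\[
Cl^{1-\alpha}\Big(\sum_{k\le k^*}k^{(\alpha-1-b)/\alpha}\Big)^\alpha .
\]
This is at most $Cl^{-\min(\alpha-1,b)}$, with an extra factor $\log^\alpha(2l)$ when $b=\alpha-1$. Finally, $\omega(u)\le4|u'|^2+4|u''|^{1+s}$. When $b=1>s$, the logarithm from $u'$ is absorbed by $l^{-s}$.
\end{proof}

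The second lemma is deterministic. It supplies the weights $q_i$ for Lemma \ref{order}. The index $l$ will count time backward from $n$.

\begin{lemma}\label{determ}
Let $y_1,y_2,\dots$ be nonnegative numbers, and put
\[
S_l=\sum_{j=1}^ly_j,\qquad u_l=\frac{S_l}l-1,\qquad W_l=l\max\Big\{1,\Big(\frac{y_l+\dots+y_{2l}}{4l}\Big)^2\Big\},
\]
\[
R_l=y_l\log(W_l/l)+y_lS_l/W_l-y_l-u_l .
\]
Then, with $L$ running over the powers of two and $C$ depending only on $s$,
\[
\sum_{l=1}^nR_l\le C\Big\{n\omega(u_n)+\sum_{l\le3n}\omega(u_l)+\sum_{L\le n}L\omega(u_{4L})+\sum_{l\le n}l^{-s}\omega(y_l-1)\Big\}.
\]
\end{lemma}

\begin{proof}
Let $l^*$ be the largest $l\le2n$ with $S_l>2l$, or zero if there is none.

\step{The range $l^*<l\le n$}
Here $S_l\le2l$ and $S_{2l}\le4l$. So $W_l=l$, $|u_l|\le1$ and $|y_l-1|\le2l$. With $T_l=S_l-l$ and $T_0=0$,
\[
R_l=\frac{(y_l-1)T_l}l=\frac{T_l^2-T_{l-1}^2}{2l}+\frac{(y_l-1)^2}{2l} .
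\]
We have $T_l^2=l^2\omega(u_l)$ and $(y_l-1)^2\le(2l)^{1-s}\omega(y_l-1)$. Summing by parts and dropping the nonpositive boundary term at $l^*$ gives
\[
\sum_{l^*<l\le n}R_l\le\frac n2\,\omega(u_n)+\frac12\sum_{l<n}\omega(u_l)+\sum_{l\le n}l^{-s}\omega(y_l-1).
\]

\step{The range $l\le\min(l^*,n)$}
Here we use $R_l\le y_l\log(W_l/l)+y_lS_l/W_l+1$, in which all terms are nonnegative. Cover the range by blocks $L\le l<2L$ with $L\le\min(l^*,n)$. Fix a block and put $v=S_{4L}/(4L)$. Within the block, $S_l\le4Lv$ and $\log(W_l/l)\le2\log^+v$.

Let $t_l=y_l+\dots+y_{2L-1}$ and $t_{2L}=0$. Then $y_l=t_l-t_{l+1}$ and $W_l\ge L\max\{1,(t_l/8L)^2\}$. Therefore
\[
\sum_{L\le l<2L}\frac{y_l}{W_l}\le\int_0^\infty\frac{dt}{L\max\{1,(t/8L)^2\}}=16 .
\]
The block contributes at most $L(8v\log^+v+64v+1)\le CL\{1+\omega(u_{4L})\}$.

The sum of the $L$'s is at most $2l^*$, so it remains to bound $l^*$. If $l^*\ge1$, there are at least $l^*/3$ integers $l$ in $[l^*,4l^*/3]$. Each has $u_l>1/2$, because $S_l\ge S_{l^*}>2l^*$. Hence $l^*\le12\sum_{l\le3n}\omega(u_l)$.
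\end{proof}

\subsection{Proof of Theorem \ref{entropy}}

For each $x$, apply the definitions of Lemma \ref{determ} to $y_l=g_{n-l+1}(x)$, $l\ge1$. Pair the time $i$ with the index $l=n-i+1$. The function $W_l$ involves only $g_i,g_{i-1},\dots,g_{i-l}$, so it is $\F_{i-1}$-measurable. Take $q_i=g_i/W_l$ in Lemma \ref{order}. Since $\log z\le z-1$,
\[
\log Z_n\le\Lambda_n:=\sum_{i=1}^n\Big\{\log\frac{W_l(X_i)}l+\sum_{j=i}^nq_i(X_j)-1\Big\},
\]
and $\Lambda_n\ge-n$. For $j\ge i$, conditioning on $\F_{j-1}$ gives $Eq_i(X_j)=E\int q_ig_j\,dM$. Also $\int y_l\,dM=1$ and $\int u_l\,dM=0$. Hence
\[
E\Lambda_n=E\int\sum_{l=1}^nR_l\,dM .
\]
For $b\ne s$, Lemmas \ref{moment} and \ref{determ} give
\[
E\Lambda_n\le C\Big\{n^{1-\kappa}+\sum_{l\le3n}l^{-\kappa}+\sum_{L\le n}L^{1-\kappa}+\sum_{l\le n}l^{-s}\Big\}\le C\sum_{l\le n}l^{-\kappa}.
\]
For $b=s$ there is an extra factor $\log^2(2n)$.

Let $f$ be bounded, measurable and symmetric. Lemma \ref{order} gives $Ee^{f-\Lambda_n}\le E_0e^f$, so by Jensen's inequality $Ef-\log E_0e^f\le E\Lambda_n$. The supremum of the left side over such $f$ is $\Delta_n$. This is the Donsker--Varadhan formula, in which symmetric $f$ suffice because averaging $f$ over permutations does not increase $E_0e^f$. Thus $\Delta_n\le E\Lambda_n$. \qed

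\subsection{Proof of Theorem \ref{converse}}

The prior consists of densities with narrow spikes, in the spirit of the counterexample in \cite{bsw}. Put $d=r+1$ and let $P_d$ be the law of $X_{1:d}$. By the chain rule, the KL divergence of $P_d$ from $M^d$ is at least $I_r$, hence infinite.

\step{Choice of the spikes}
Let $M_c$ be the nonatomic part of $M$. For each $t\ge1$, partition $\chi$ into finitely many sets of $M_c$-measure at most $2^{-t}/d$. Refine this partition along an increasing sequence of finite partitions that generates the Borel sets. The sum
\begin{equation}\label{cells}
\sum_aP_d(a)\log\frac{P_d(a)}{M^d(a)}
\end{equation}
over the product cells $a=a_1\times\dots\times a_d$ with $P_d(a)>0$ then tends to infinity \cite{pinsker}. These cells have $M^d(a)>0$, since each marginal of $P_d$ is $M$. There are only finitely many products of $d$ sets of the initial partition. So we can choose one such product, and a refinement, for which the cells inside that product contribute at least $2t$ to \eqref{cells}. Call this finite family of cells $\mathcal A_t$.

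Let $a$ range over the disjoint union of the $\mathcal A_t$. For $a\in\mathcal A_t$ put $\pi_a=2^{-t}P_d(a)$ and $f_{a,j}=1_{a_j}/M(a_j)$. Then $\sum_a\pi_a\le1$. Define
\[
w(x_1,\dots,x_d)=\sum_a\pi_a\prod_{j=1}^df_{a,j}(x_j).
\]
Keeping only the terms in $\mathcal A_t$ shows that $E\log^+w(X_{1:d})\ge2t-t\log2$ for every $t$. Hence $E\log^+w(X_{1:d})=\infty$.

Moreover, $\sup_{a,j}f_{a,j}(x)<\infty$ for $M$-almost every $x$. At an atom the supremum is at most $1/M(\{x\})$. The sides of the cells in $\mathcal A_t$ cover a set of $M_c$-measure at most $2^{-t}$, so $M_c$-almost every point lies in only finitely many sides.

\step{The prior}
Since $I_r>0$, the law $M$ is not a point mass. Choose a continuous $\varphi:\chi\to[0,1]$ that is not $M$-almost surely constant. Put $\mu=\int\varphi\,dM$ and $f_0=(1+\varphi)/(1+\mu)$. Then $f_0\ge1/2$ and $\int\varphi f_0\,dM=\mu+3\eta$ for some $0<\eta\le1/12$. Let
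\[
p_a=m\Big\{(1-\eta)f_0+\frac\eta d\sum_{j=1}^df_{a,j}\Big\}.
\]
Give $p_a$ prior mass $\pi_a/2$, and give the remaining mass to $m$. Each $p_a$ satisfies $p_a\ge m/4$ and lies outside $U=\{p:|\int\varphi p\,d\nu-\mu|<\eta\}$. By the previous paragraph, $1/2\le D_n(\PP)<\infty$ almost surely. For $n\ge d$,
\begin{equation}\label{odds}
D_n(U)\le1,\qquad D_n(U^c)\ge\tfrac12\,4^{-n}(\eta/d)^d\,w(X_{n-d+1:n}).
\end{equation}

\step{Failure of consistency}
Let $\mathcal E_n=\{w(X_{n-d+1:n})>e^{2n}\}$. By stationarity and $E\log^+w=\infty$, we have $\sum_nP(\mathcal E_n)=\infty$. Set $\rho(k)=1$ for $k\le0$. For $i\le j$, the covariance of the indicators of $\mathcal E_i$ and $\mathcal E_j$ is at most $\rho(j-i-d+1)\{P(\mathcal E_i)+P(\mathcal E_j)\}/2$. Thus the variance of $\sum_{n\le N}1_{\mathcal E_n}$ is at most a constant times its mean. By Chebyshev's inequality, infinitely many $\mathcal E_n$ occur almost surely. Since $e^2>4$, \eqref{odds} shows that $\Pi(U\mid X_{1:n})\to0$ along these $n$.

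For a Markov chain of order $r$ we have $I=I_r$. The last assertion of the theorem follows from the first and Theorem \ref{cons}. \qed

\subsection{Proof of Theorem \ref{sharp}}

We take $c_1=1$ throughout.

\step{The case $\kappa=b<1$}
Let $X_i=\xi_i$ in \eqref{linear}, with $a_j$ a positive multiple of $(j+1)^{-(1+b)/2}$. Then $v_k=O(k^{-b})$. By \eqref{gauss}, condition \eqref{dep} holds for $s=1$, and hence for all $s\le1$ by Jensen's inequality. In $\sum_{i\le n}X_i$, each $e_t$ with $1\le t\le n/2$ has a coefficient of order at least $n^{(1-b)/2}$. So the sample mean $\bar X_n$ has variance at least $C^{-1}n^{-b}$.

Take the model $N(\theta,1)$ with a standard normal prior on $\theta$. Then $\Pi(B_n)$ is at least a multiple of $\epsilon_n$, which gives B1. Since $H^2=2(1-e^{-\theta^2/8})$, we have $|\theta|>8\epsilon_n$ on $A_n$, and $|\theta|\le C\epsilon_n$ on $A_n^c$ for large $n$. The test $1\{|\bar X_n|>4\epsilon_n\}$ gives B2. The posterior is $N(n\bar X_n/(n+1),1/(n+1))$. Under $P$, a draw from it is therefore a centered normal variable with variance at least $C^{-1}n^{-b}$. Hence $E\Pi(A_n^c\mid X_{1:n})\le C\epsilon_nn^{b/2}\to0$.

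\step{The case $\kappa=s<1$, the process}
Let $\chi=[0,1)$ with Lebesgue measure, and $m=1$. For $j\ge j_0$ put
\[
\tau_j=j^{-4}2^{-js},\qquad k_j=\lfloor\tau_j2^j/8\rfloor,\qquad\eta_j=k_j2^{-j},\qquad N_j=\lceil16e^62^j/\tau_j\rceil .
\]
Choose $j_0$ so large that $\tau:=\sum_j\tau_j\le1/4$, $\sum_je^{-k_j}\le1/2$ and $\eta_j\ge\tau_j/16$ for all $j\ge j_0$. Divide $[0,1)$ into $N_j$ equal intervals, called $j$-cells. At each step, with probability $\tau_j$ the chain moves to a uniform point of its current $j$-cell. With probability $1-\tau$ it moves to a fresh uniform point of $[0,1)$. The chain is uniformly ergodic with invariant law $M$, and we run it in stationarity.

In $L^{1+s}(M\otimes M)$, its transition density has norm at most
\[
1+\sum_j\tau_jN_j^{s/(1+s)}\le1+C\sum_jj^{-4/(1+s)}<\infty .
\]
On functions of mean zero, one further step acts as $\tau$ times an average of conditional expectations. So $\|g_{i,k}-1\|_{1+s}\le C\tau^{k-1}$. By \eqref{equiv}, condition \eqref{dep} holds for every $b$. Theorem \ref{entropy} then gives $\Delta_n=O(n^{1-s})$.

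\step{The prior}
Under $\Pi_j$, let $V$ be the union of $k_j$ distinct $j$-cells chosen uniformly at random, and let
\[
p=1-\eta_j+N_j2^{-j}1_V .
\]
This density gives $V$ mass at least $\eta_j$, while $M(V)\le\eta_j/4$. Hence $H^2(p,m)\ge\eta_j/4$. Let $\Pi$ give weight $e^{-k_j}$ to $\Pi_j$ and the remaining mass to $m$. Then $\Pi(\{m\})\ge1/2$, so B1 holds.

To check B2, choose $\delta\in(0,1)$ with $(1-\delta)(1-s)>1-2\gamma$, and let $n$ be large. The components with $2^j\ge n^{1-\delta}$ have total prior mass at most $e^{-5n\epsilon_n^2}$. The other components satisfy $n\eta_j\ge n^{1-s}$, and $\Pi_j$ has at most $N_j^{k_j}\le e^{n\eta_j/16}$ atoms. For each such atom $p$, both error probabilities of the test $1\{\prod_ip(x_i)>1\}$ under independent sampling are at most $e^{-nH^2(p,m)/2}\le e^{-n\eta_j/8}$. The maximum of these tests has both errors at most $(\log_2n)\,e^{-n^{1-s}/16}$. Since $n\epsilon_n^2=o(n^{1-s})$, B2 follows.

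\step{A lower bound for $D_n(\PP)$}
Let $2^j\le n<2^{j+1}$. Count the even times $i\le2^j$ at which $X_{i-1}$ is fresh and $X_i$ is drawn within the same $j$-cell by a move of type $j$. This count $T$ is binomial, with mean at least $3\tau_j2^j/8\ge3k_j$, which tends to infinity. Given the types of all moves, the corresponding $X_{i-1}$ are independent and uniform. The expected number of pairs of them sharing a cell is at most $T^2/N_j\le T2^j/N_j=o(T)$. So, with probability tending to one, at least $2k_j$ distinct $j$-cells contain two or more observations each.

On this event, the $\Pi_j$-probability that $V$ consists only of such cells is at least $(k_j/N_j)^{k_j}$. For such $V$, the likelihood is at least $(N_j2^{-j})^{2k_j}(1-\eta_j)^n$. Also $(1-\eta_j)^n\ge e^{-4k_j}$ and $k_jN_j4^{-j}\ge e^6$. Therefore
\[
D_n(\PP)\ge e^{-k_j}\big(k_jN_j4^{-j}e^{-4}\big)^{k_j}\ge e^{k_j}.
\]

\step{An upper bound for $D_n(A_n^c)$}
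An atom of $\Pi_l$ can lie in $A_n^c$ only if $\eta_l\le64n^{-2\gamma}$. Since $2\gamma>s$, this forces $2^l\ge n^{1+2\delta'}$ for some $\delta'>0$ and large $n$. Hence, for large $n$,
\[
E_0D_n(A_n^c\setminus\{m\})=\Pi(A_n^c\setminus\{m\})\le\exp\{-n^{(1-s)(1+\delta')}\}.
\]
By Markov's inequality, \eqref{event} and $\Delta_n=O(n^{1-s})$, we have $D_n(A_n^c\setminus\{m\})\le1$ with $P$-probability tending to one. Also $D_n(\{m\})\le1$. So with probability tending to one, $\Pi(A_n^c\mid X_{1:n})\le2e^{-k_j}$, which tends to zero. \qed

\begin{thebibliography}{99}\small

\bibitem{bsw} Barron, A., Schervish, M. J. and Wasserman, L. (1999). The consistency of posterior distributions in nonparametric problems. {\it Ann. Statist.} 27, 536--561.

\bibitem{bradley} Bradley, R. C. (2005). Basic properties of strong mixing conditions. A survey and some open questions. {\it Probab. Surv.} 2, 107--144.

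\bibitem{breiman} Breiman, L. (1957). The individual ergodic theorem of information theory. {\it Ann. Math. Statist.} 28, 809--811.

\bibitem{dgp} de Bernardini, D. F., Gallesco, C. and Popov, S. (2016). On uniform closeness of local times of Markov chains and i.i.d. sequences. arXiv:1610.02532.

\bibitem{ggr} Ghosal, S., Ghosh, J. K. and Ramamoorthi, R. V. (1999). Posterior consistency of Dirichlet mixtures in density estimation. {\it Ann. Statist.} 27, 143--158.

\bibitem{ggv} Ghosal, S., Ghosh, J. K. and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. {\it Ann. Statist.} 28, 500--531.

\bibitem{gv01} Ghosal, S. and van der Vaart, A. W. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. {\it Ann. Statist.} 29, 1233--1263.

\bibitem{gv07} Ghosal, S. and van der Vaart, A. W. (2007). Convergence rates of posterior distributions for noniid observations. {\it Ann. Statist.} 35, 192--223.

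\bibitem{book} Ghosal, S. and van der Vaart, A. W. (2017). {\it Fundamentals of Nonparametric Bayesian Inference}. Cambridge University Press.

\bibitem{gr} Guha, N. and Roy, A. (2020). Stochastic approximation algorithm for estimating mixing distribution for dependent observations. arXiv:2006.14734.

\bibitem{hn} Han, Y. and Niles-Weed, J. (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.

\bibitem{kv} Kleijn, B. J. K. and van der Vaart, A. W. (2006). Misspecification in infinite-dimensional Bayesian statistics. {\it Ann. Statist.} 34, 837--877.

\bibitem{lecestre} Lecestre, A. (2023). Robust estimation for ergodic Markovian processes. arXiv:2307.03666.

\bibitem{mcleish} McLeish, D. L. (1975). A maximal inequality and dependent strong laws. {\it Ann. Probab.} 3, 829--839.

\bibitem{mildner} Mildner, T. (2026). Asymptotics of Gibbs posterior measures on infinite-dimensional hypothesis spaces. arXiv:2611.23214.

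\bibitem{miller} Miller, J. W. (2021). Asymptotic normality, concentration, and coverage of generalized posteriors. {\it J. Mach. Learn. Res.} 22(168), 1--53.

\bibitem{nz} Newton, M. A. and Zhang, Y. (1999). A recursive algorithm for nonparametric analysis with missing data. {\it Biometrika} 86, 15--26.

\bibitem{pinsker} Pinsker, M. S. (1964). {\it Information and Information Stability of Random Variables and Processes}. Holden-Day.

\bibitem{radha} Radhakrishnan, J. (1997). An entropy proof of Bregman's theorem. {\it J. Combin. Theory Ser. A} 77, 161--164.

\bibitem{rasmussen} Rasmussen, L. E. (1994). Approximating the permanent: a simple approach. {\it Random Structures Algorithms} 5, 349--361.

\bibitem{schwartz} Schwartz, L. (1965). On Bayes procedures. {\it Z. Wahrsch. Verw. Gebiete} 4, 10--26.

\bibitem{shalizi} Shalizi, C. R. (2009). Dynamics of Bayesian updating with dependent data and misspecified models. {\it Electron. J. Stat.} 3, 1039--1074.

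\bibitem{vbe} von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. {\it Ann. Math. Statist.} 36, 299--303.

\end{thebibliography}
\end{document}
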